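# The price of not knowing a Muckenhoupt spectral density

Claude

*Autonomous unpublished manuscript*

## 1. Statistical problem

We consider the model of Solev [1],
$$dY(t)=s(t)\,dt+dX(t),\qquad s(t)=\sum_{u\in\Lambda}a(u)e^{iut}.$$
The function $s$ lies in a Sobolev ball $\mathscr L_*$ with separated spectrum $\Lambda$ (Section 2). The noise $X$ is centred and Gaussian, with stationary increments. Its spectral density $f$ is unknown and lies in the class $\mathscr K(K)$ of weights with Muckenhoupt constant at most $K$ (Section 3). Throughout, the noise is complex and circular: multiplication by $e^{i\alpha}$ preserves its law.

Let $\mathscr D_T$ be the set of functions $F(x)=\int\varphi(t)e^{ixt}dt$ with $\varphi\in C_c^\infty(-T,T)$. Observing $Y$ on $[-T,T]$ means observing
$$\mathbf y[F]=\sum_{u\in\Lambda}a(u)F(u)+\mathbf x[F],\qquad \mathbf E|\mathbf x[F]|^2=\int|F|^2f,\qquad F\in\mathscr D_T .$$
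Let $\mathscr S(T)$ be the set of $\mathscr L_*$-valued estimators based on these observations. Put
$$\|s\|_{\mathscr L}^2=\sup_x\int_x^{x+1}|s|^2,\qquad R_f(\hat s)=\sup_{s\in\mathscr L_*}\mathbf E_f\|\hat s-s\|^2_{\mathscr L},\qquad R_f(T)=\inf_{\hat s\in\mathscr S(T)}R_f(\hat s).$$
Thus $R_f(T)$ is the risk of an oracle who knows $f$.

The goal in [1] is an estimator which does not use $f$ and whose risk is within a constant, depending on $K$, of $R_f(T)$. We ask **how large this constant must be, and whether extra observation time reduces it.** For $c>0$ define
$$\Pi_c(K)=\limsup_{T\to\infty}\ \inf_{\hat s\in\mathscr S(cT)}\ \sup_{f\in\mathscr K(K)}\frac{R_f(\hat s)}{R_f(T)} .$$
The setting of [1], taken uniformly in $f$, is $c=1$. We prove that, for fixed $c$ and $\mathscr L_*$, as $K\to\infty$,
$$\Pi_c(K)\asymp K\quad\text{if } c<3/2,\qquad\qquad \Pi_c(K)=K^{1/2+o(1)}\quad\text{if } c>3/2 .$$
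So a record 49% longer than the oracle's does not change the order of the loss. A record 51% longer halves its exponent, and no fixed longer record lowers the exponent further. We do not decide the case $c=3/2$.

Solev [2] has given further bounds for the minimax risk under Muckenhoupt-type conditions. The theory of Grenander, Adenstedt and others, surveyed by Ginovyan [3], compares fixed linear estimators with the best linear unbiased one. We know of no earlier determination of the dependence on $K$ over all estimators.

Filters fitted to the data go back to Capon and to Li and Stoica [4]. Juditsky and Nemirovski, and later Ostrovskii [5], proved oracle inequalities for such filters in white noise. We borrow their device of commuting a fitted filter with an ideal one.

The number $3/2$ is known in array processing as a count for exact identifiability (Wax and Ziskind; Pillai and Kwon [6]). A sinusoid has two real unknowns if its frequency is given, and three otherwise. From this literature we take the use of the conjugated, time-reversed record. The main new step is Proposition 6, which replaces the rank count by a quantitative estimate with no assumption that the noise is a short sum of sinusoids.

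The constants in $\lesssim$ and $\asymp$ never depend on $K$, $T$ or $f$.

## 2. Parametric set $\mathscr L_*$

Let $\Lambda\subset\mathbb R$ be nonempty, with distances between its points at least $\kappa>0$. Fix $\beta,C_0>0$. The set $\mathscr L_*$ consists of the functions whose coefficients lie in the compact ellipsoid
$$\Theta=\Big\{a:\ \sum|a(u)|^2(1+|u|)^{2\beta}\le C_0\Big\}\subset\ell^2(\Lambda).$$

We use two classical facts, due to Paley–Wiener and Ingham (see [1]). First, $\|s\|^2_{\mathscr L}\asymp\sum|a(u)|^2$. Second, the exponentials $e^{iut}$ form a Riesz sequence on a sufficiently long interval, so their conjugate system is bounded there. Smoothing that system gives a number $T_1$ and functions
$$G_u\in\mathscr D_{T_1},\qquad G_u(u')=\delta_{uu'}\quad(u,u'\in\Lambda),\qquad \sup_u\sup_{\mathbb R}|G_u|<\infty .$$

Following the hyperrectangle method of Donoho, Liu and MacGibbon [7], put
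$$\Phi(\sigma)=\max_{a\in\Theta}\sum_u\min(|a(u)|^2,|\sigma_u|^2)
=\max\Big\{\sum p_u:\ 0\le p_u\le|\sigma_u|^2,\ \sum p_u(1+|u|)^{2\beta}\le C_0\Big\}.$$
The function $\Phi^{1/2}$ is subadditive, and $\Phi(t\sigma)\le t^2\Phi(\sigma)$ for $t\ge1$. Let
$$v_u=\inf\Big\{\int|F|^2f:\ F\in\mathscr D_T,\ F(u)=1\Big\}.$$

**Proposition 1.** (a) $R_f(T)\gtrsim\Phi(\sqrt v)$.

(b) Suppose statistics $\tilde a(u)$ satisfy $\mathbf E|\tilde a(u)-a(u)|^2\le\sigma_u^2$ for all $a\in\Theta$. Then an estimator built from them, without using $\sigma$, has risk $\lesssim\Phi(\sigma)$.

*Proof.* (a) Take $p$ attaining $\Phi(\sqrt v)$, and let $a(u)=\pm\sqrt{p_u}$ with independent fair signs. Fix all signs but one. The two remaining Gaussian laws are at bounded Cameron–Martin distance, since $p_u|F(u)|^2\le\int|F|^2f$ on $\mathscr D_T$. So the Bayes risk of this coordinate is $\gtrsim p_u$.

(b) Let $\hat a$ be a measurable minimizer of $\Phi(\tilde a-\cdot)$ on $\Theta$. Since $(\hat a-a)/2\in\Theta$,
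$$\|\hat a-a\|^2\le4\Phi(\hat a-a)\le16\,\Phi(\tilde a-a).$$
The expectation of a vector $p$ attaining $\Phi(\tilde a-a)$ is admissible for $\Phi(\sigma)$. Hence $\mathbf E\Phi(\tilde a-a)\le\Phi(\sigma)$. ∎

To prove $\Pi_c(K)\lesssim N$ with $N\ge1$, it therefore suffices to estimate each $a(u)$ with mean square error $\lesssim Nv_u$.

## 3. Class $\mathscr K$ of spectral densities

Write $g(I)=\int_Ig$ and $g^{-1}(I)=\int_I1/g$. The class $\mathscr K(K)$ is defined by
$$\lambda(g)=\sup_I\frac{g(I)\,g^{-1}(I)}{|I|^2}\le K,$$
where $I$ runs over intervals. By the Cauchy–Schwarz inequality,
$$g(J)\le K(|J|/|I|)^2g(I)\qquad(I\subset J),\tag{1}$$
and the same holds for $1/g$.

If $f\in\mathscr K(K)$, then so is $f_{u,T}(x)=T^{-1}f(u+x/T)$. Moreover $v_u=v(f_{u,T})$, where
$$v(g)=\inf\Big\{\int|F|^2g:\ F\in\mathscr D_1,\ F(0)=1\Big\}.$$
Fix a Schwartz function $\omega$ such that $F=F*\omega$ for $F\in\mathscr D_{\max(1,c)}$. For such $F$,
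$$|F(x)|^2\le\int|F|^2g\cdot\int\frac{|\omega(x-y)|^2}{g(y)}\,dy.\tag{2}$$

**Proposition 2.** $\Pi_c(K)\lesssim K$ for every $c>0$.

*Proof.* Fix $\chi\in\mathscr D_{c/2}$ with $\chi(0)=1$. For large $T$ the statistic $\mathbf y[G_u\,\chi(T(\cdot-u))]$ is available and is unbiased for $a(u)$. Put $g=f_{u,T}$ and $I_i=[-2^i,2^i]$. The variance of the statistic is $\lesssim\sum_{i\ge0}2^{-4i}g(I_i)$. By (2), $1/v_u\lesssim\sum_{j\ge0}2^{-4j}g^{-1}(I_j)$. The product of the two sums is $\lesssim K$, because $g(I_i)g^{-1}(I_j)\le K4^{1+\max(i,j)}$. ∎

## 4. Unfavourable spectral densities

The class $\mathscr K(K)$ contains peaks which act like spectral atoms of mass of order $K$. For $K\ge2$ put
$$g_0(x)=(1+|x|)^{-1/2},\qquad \psi(x)=(|x|^{-1+1/K}-1)_+,\qquad m_K=\int\psi=2(K-1).$$
Note that $\int x^2\psi\le1$. Take random points $x_j$ and fixed numbers $\varepsilon_j>0$ such that always
$$\sum_j\varepsilon_j(1+|x_j|)^{1/4}\le\varepsilon\le1 .$$
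Consider the auxiliary observations
$$\theta F(0)+\sqrt{m_K}\sum_j\varepsilon_j\gamma_jF(x_j)+\mathbf x_0[F],\qquad F\in\mathscr D_c.\tag{3}$$
Here $\theta$ is a bounded random variable, the $\gamma_j$ are independent standard complex Gaussians, and $\mathbf x_0$ has spectral density $g_0$. The objects $\theta$, $(x_j)$, $(\gamma_j)$, $\mathbf x_0$ are independent.

**Proposition 3.** Fix $c'<1$ and suppose that:

- for every configuration $(x_j)$ some $F_*\in\mathscr D_{c'}$ vanishes at all $x_j$, with $F_*(0)=1$ and $\int|F_*|^2\le N$;
- every estimator based on (3) satisfies $\mathbf P(|\hat\theta-\theta|\ge r)\ge p_0$.

If $\varepsilon/p_0$ is below a sufficiently small constant, then $\Pi_c(CK)\gtrsim p_0r^2/N$, with an absolute constant $C$.

*Proof.* Let $g=g_0+\sum\varepsilon_j^2\psi(\cdot-x_j)$. The uncentred maximal operator $\mathcal M$ satisfies
$$\mathcal Mg_0\lesssim g_0,\qquad \mathcal M|x|^{-1+1/K}\lesssim K|x|^{-1+1/K}.$$
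The second bound and $m_K\le 2K$ give $\mathcal M\psi\lesssim K(\psi+g_0)$. Also $g_0(x-x_j)\le(1+|x_j|)^{1/2}g_0(x)$. Hence $\mathcal Mg\lesssim Kg$, and so $\lambda(g)\le CK$.

Noise with density $g$ can be realized as
$$\mathbf x_0[F]+\sum_j\varepsilon_j\int F(x_j+y)\sqrt{\psi(y)}\,dW_j(y),$$
with independent complex white noises $W_j$. It differs from the noise in (3) by $\int F\xi$, where
$$\xi(x)=\sum_j\varepsilon_j\int\big(\omega(x_j+y-x)-\omega(x_j-x)\big)\sqrt{\psi(y)}\,dW_j(y).$$
The function $\xi$ is independent of $\mathbf x_0$, and $\mathbf E\|\xi\|_{L^2(1/g_0)}\lesssim\varepsilon$. By the Cameron–Martin formula, adding $\int F\xi$ changes the joint law of $\theta$ and the data by $O(\varepsilon)$ in total variation. So the Bayes risk for $\theta$ under the random density $g$ is at least $p_0r^2/2$.

Fix $u_0\in\Lambda$ and take
$$s(t)=\sqrt\tau\,\theta e^{iu_0t},\qquad f(x)=\tau T\,g(T(x-u_0)).$$
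Here $\tau>0$ does not depend on $T$ and is so small that $s\in\mathscr L_*$. By rescaling, $\sup_fR_f(\hat s)\gtrsim\tau p_0r^2$ for every $\hat s\in\mathscr S(cT)$, the supremum being over these densities.

The oracle can estimate $a(u_0)$ by $\mathbf y[G_{u_0}F_*(T(\cdot-u_0))]$. The variance is $\lesssim\tau N$, since $|F_*(x_j+y)|^2\lesssim Ny^2$. For $u\ne u_0$, the statistics of Proposition 2 with $c=1$ have variance $\lesssim\tau K(\kappa T)^{-1/2}$. Proposition 1(b) and compactness of $\Theta$ give $R_f(T)\lesssim\tau N+o(1)$ as $T\to\infty$, uniformly over the configurations. ∎

One peak close to the signal frequency costs $\sqrt K$, whatever the value of $c$.

**Proposition 4.** $\Pi_c(K)\gtrsim\sqrt K$ for every $c>0$ and all large $K$.

*Proof.* Use one point $x_1=\sigma K^{-1/4}$, with $\sigma$ uniform on $\{1,2\}$. Let $\varepsilon_1$ be a small constant, $\alpha=\varepsilon_1\sqrt{m_K}$, and $\theta=\alpha\vartheta$ with $\vartheta$ uniform on the unit disc. For fixed $\chi\in\mathscr D_{1/2}$ with $\chi(0)=1$, the function $F_*=(1-x/x_1)\chi$ gives $N\lesssim\sqrt K$.

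Since $\alpha x_1^2\lesssim\varepsilon_1$, replacing $F(x_1)$ by $F(0)+x_1F'(0)$ in (3) costs $O(\varepsilon_1)$ in total variation, as above. The data then depend only on $\mathbf x_0$ and the pair $(\vartheta+\gamma_1,\ \sigma\gamma_1)$. This pair is preserved by the map
$$(\vartheta,\gamma_1,\sigma=1)\mapsto(\vartheta+\gamma_1/2,\ \gamma_1/2,\ \sigma=2).$$
On the set $\{|\vartheta|\le\frac12\le|\gamma_1|\le1\}$ the map moves $\theta$ by at least $\alpha/4$. It has constant Jacobian, and the prior density is bounded below on this set and its image. So $\mathbf P(|\hat\theta-\theta|\ge\alpha/8)$ exceeds an absolute constant. Take $\varepsilon_1$ small and apply Proposition 3. ∎

For $c<3/2$ we use a lattice of close pairs of peaks. The oracle spends two zeros on each pair, but each pair hides three complex numbers from the statistician.

**Proposition 5.** $\Pi_c(K)\gtrsim K$ for $0<c<3/2$ and all large $K$.

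*Proof.* Choose $h$ with $2\pi<h<3\pi/c$. For $j\in\mathbb Z$ put
$$y_j=(j+\tfrac12)h,\qquad\langle j\rangle=1+|j|,\qquad p_j=\varrho\langle j\rangle^{-2},\qquad\eta_j=p_j^D .$$
A large $D$, and then a small $\varrho$, will be chosen independently of $K$. The points are $x_{jl}=y_j+\eta_j\sigma_{jl}$ for $l=1,2$. The $\sigma_{jl}$ are independent, uniform on $(-1,0)$ for $l=1$ and on $(0,1)$ for $l=2$. The weights are $\varepsilon_{jl}=\varepsilon'\langle j\rangle^{-2}$, with a small constant $\varepsilon'$. Put $\alpha=\varepsilon'\sqrt{m_K}$ and $\theta=\alpha\vartheta$.

*The oracle.* Consider the entire function
$$\cos^2\frac{\pi x}h\ \prod_{j,l}\frac{1-x/x_{jl}}{1-x/y_j}.$$
The product is bounded at distance at least $1$ from $\{y_j\}$, because $\sum\eta_j<\infty$. So the function has exponential type $2\pi/h<1$, and by the maximum principle it is uniformly bounded on $\mathbb R$. Multiplying by a fixed element of $\mathscr D_\delta$, with small $\delta$, gives $F_*$ with $N\lesssim1$.

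*Interpolation.* Take $\chi\in\mathscr D_{3\pi/h-c}$ with $\chi(0)=1$. For $F\in\mathscr D_c$ the residue theorem gives
$$F(x)=-\cos^3\frac{\pi x}{h}\sum_j\operatorname*{Res}_{z=y_j}\frac{F(z)\chi(z-x)}{(z-x)\cos^3(\pi z/h)}=\sum_j\sum_{i=0}^2\frac{F^{(i)}(y_j)}{i!}\,\ell_{ij}(x).$$
The functions $\ell_{ij}$ defined in this way are entire. They and their derivatives decay faster than any power of $|x-y_j|$ on $\mathbb R$. The function
$$r_{ijj'}(x)=\ell_{ij}(y_{j'}+x)-\delta_{jj'}x^i$$
vanishes to third order at $0$. Therefore, for every $A$,
$$|r_{ijj'}(x)|+|x\,r_{ijj'}'(x)|\le C_A|x|^3\langle j-j'\rangle^{-A}\qquad(|x|\le1).\tag{4}$$

Put $U_{ij}=\sum_l\gamma_{jl}\sigma_{jl}^i$. The observations (3) become
$$\mathbf x_0[F]+\alpha\sum_{i,j}\langle j\rangle^{-2}\eta_j^i\frac{F^{(i)}(y_j)}{i!}\,\widetilde U_{ij},\qquad \widetilde U_{ij}=U_{ij}+\Psi_{ij}+\vartheta e_{ij},$$
where
$$e_{ij}=\langle j\rangle^2\eta_j^{-i}\ell_{ij}(0),\qquad\Psi_{ij}=\langle j\rangle^2\eta_j^{-i}\sum_{j',l}\langle j'\rangle^{-2}\gamma_{j'l}\,r_{ijj'}(\eta_{j'}\sigma_{j'l}).$$
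The law of $\widetilde U$ does not involve $K$. We show that it changes little when $\vartheta$ is small.

*The variables $U_j=(U_{0j},U_{1j},U_{2j})$ are coordinates.* Omit the index $j$. The real numbers $\sigma_1+\sigma_2$ and $\sigma_1\sigma_2$ solve
$$U_2-(\sigma_1+\sigma_2)U_1+\sigma_1\sigma_2U_0=0 .$$
This is a real linear system with determinant $\pm(\sigma_2-\sigma_1)\operatorname{Im}\gamma_1\bar\gamma_2$. From its solution we recover $\sigma_1<\sigma_2$, and then $\gamma_1,\gamma_2$. The set
$$\mathcal G(p)=\{|\gamma_l|<1/p,\quad|\operatorname{Im}\gamma_1\bar\gamma_2|>p,\quad p<|\sigma_l|<1-p\}$$
has probability $1-O(p)$. On it the map $(\gamma,\sigma)\mapsto U$ is a diffeomorphism onto an open subset of $\mathbb C^3$. The explicit inverse has first and second derivatives $O(p^{-C})$, with $C$ absolute.

Multiply the density of the $j$-th pair by a smooth cutoff equal to $1$ on $\mathcal G(p_j)$ and supported in $\mathcal G(p_j/2)$, and normalize. Doing this for all $j$ costs $O(\varrho)$ in total variation. The $U_j$ are now independent, with compactly supported $C^1$ densities $\pi_j$, and $\int|\nabla\pi_j|\lesssim p_j^{-C}$.

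A second cutoff, equal to $1$ on $\mathcal G(p_{j'}/2)$ and supported in $\mathcal G(p_{j'}/4)$, extends the $j'$-th summand of $\Psi_{ij}$ to a $C^1$ function of $U_{j'}\in\mathbb C^3$. By (4) and $p_{j'}\le p_j\langle j-j'\rangle^2$,
$$\sup|\Psi_{ij}|+\sum_{j'}\sup|\nabla_{U_{j'}}\Psi_{ij}|\le C_D\,p_j^{D-C},\tag{5}$$
where $C$ is again absolute.

*Total variation.* Let $U\in\mathbb R^d$ have a compactly supported $C^1$ density $\pi$. Let $\Psi:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $a=\sum_{i,l}\sup|\partial_l\Psi_i|\le1/2$. Then, with a constant independent of $d$,
$$\mathrm{TV}(U+\Psi(U),\,U)\lesssim a+\sum_i\sup|\Psi_i|\int|\partial_i\pi|.\tag{6}$$
Indeed, for $0\le t\le1$ the map $\mathrm{id}+t\Psi$ is a diffeomorphism whose Jacobian is within $e^a-1$ of $1$. Now write $\pi(x+\Psi(x))-\pi(x)$ as an integral in $t$ and change variables.

Apply (6) to the coordinates with $|j|\le J$, conditionally on the others, with the map $\Psi+\vartheta e$. For large $D$, the bound (5) and the rapid decay of $\ell_{ij}(0)$ bound the right side by $C_D\varrho+C_{D,\varrho}|\vartheta|$, uniformly in $J$. Let $J\to\infty$.

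Choose $\varrho$ small and then $\vartheta_0>0$ small. The laws of $\widetilde U$ for $\vartheta=0$ and $\vartheta=\vartheta_0$ are then within $1/2$ in total variation. With $\vartheta$ uniform on these two values, Proposition 3 applies with $p_0=1/4$ and $r=\alpha\vartheta_0/2\asymp\sqrt K$. ∎

## 5. Hankel determinants

For $c>3/2$ we shall reduce the problem to a short stationary sequence. Suppose we observe
$$y_t=\theta+X_t,\qquad|t|\le M,\qquad\mathbf EX_t\overline{X_{t'}}=\int_{\mathbb T}z^{t-t'}d\mu,$$
where $X$ is centred circular Gaussian and $\mathbb T$ is the unit circle. Here $n$ is a large even integer, $\varepsilon\in(0,1/2)$ is fixed, and $M=\lceil(3/2+\varepsilon)n/2\rceil$.

Let $\mathcal P_d$ be the space of polynomials of degree less than $d$, with the Euclidean norm $\|\cdot\|$ of the coefficients. Assume that, for some unknown $b>0$,
$$\int|P|^2d\mu\ge b\|P\|^2\quad(P\in\mathcal P_{2M+1}),\qquad\mu(\mathbb T)\le Kb,\qquad 1\le K\le e^n.\tag{7}$$
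Our estimator will be scale equivariant, so we take $b=1$.

By Carathéodory's convexity theorem, $\mu$ has the same moments of order at most $2M$ as a measure $\sum a_j^2\delta_{z_j}$ with at most $4M+1$ atoms. So we may write
$$X_t=\sum_ja_j(g_{1j}+ig_{2j})z_j^t,$$
with independent real $N(0,1/2)$ variables $g_{lj}$. For $\varphi=(\varphi_1,\varphi_2)\in\mathcal P_{2M+1}^2$ and $\theta=\theta_1+i\theta_2$, put
$$Z(\varphi)=\sum_{l,j}a_jg_{lj}z_j^{-M}\varphi_l(z_j),\qquad Y(\varphi)=Z(\varphi)+\theta_1\varphi_1(1)+\theta_2\varphi_2(1).$$
The functional $Y$ is observed, because
$$Y(z^{M+t},0)=\frac{y_t+\bar y_{-t}}2,\qquad Y(0,z^{M+t})=\frac{y_t-\bar y_{-t}}{2i}.$$
Write $w=z-1$. The functionals $Y$ and $Z$ agree on multiples of $w$.

Fix an integer $k$ with $\sqrt n\le k\le C_1\sqrt n$, and put
$$m=n/2+k,\qquad d=n/2+2k .$$
Constants $C$ may now depend on $C_1$. Every polynomial to which we apply $Y$, $Z$ or (7) has degree at most $3n/2+O(k)\le2M$.

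Let $H$ be the $N\times2l$ matrix of the bilinear form $(p,\varphi)\mapsto Z(w^ip\varphi)$ on $\mathcal P_N\times\mathcal P_l^2$, in the monomial bases. Put $\Delta(N,l,i)=\det(HH^*)^{1/2}$, the volume spanned by its rows.

For a finite family $S$ of points of $\mathbb T$, let $Q_S(z)=\prod_{\zeta\in S}(z-\zeta)$, and let $V(S)$ be the product of the pairwise distances. Let $\mathbb T'$ be the circle $|z|=1+1/n$.

**Lemma 1.** (a) Suppose $|S_1|>|S_2|$ and $V(S_1)V(S_2)>0$. Then some point can be moved from $S_1$ to $S_2$ so that this product is divided by at most $|S_1|$.

(b) Let a family of $2d$ points be split into equal halves $A_1,A_2$ so that $V(A_1)V(A_2)$ is maximal and positive. Then $n^{-4}\le|Q_{A_2}/Q_{A_1}|\le n^4$ on $\mathbb T'$.

*Proof.* (a) Moving $\zeta$ multiplies the product by $|r_\zeta|$, where $r_\zeta=Q_{S_2}(\zeta)/Q_{S_1}'(\zeta)$. We have $Q_{S_2}/Q_{S_1}=\sum r_\zeta/(z-\zeta)$. Setting $z=0$ gives $\sum|r_\zeta|\ge1$.

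(b) Now $Q_{A_2}/Q_{A_1}=1+\sum_{\zeta\in A_1}r_\zeta/(z-\zeta)$. Move $\zeta$ to $A_2$, and restore equal sizes by (a). Maximality gives $|r_\zeta|\le d+1$. This proves the upper bound, and the lower bound follows by symmetry. ∎

**Proposition 6.** With probability at least $1-2e^{-10n}$, we have $\Delta(n+2k,m,k)>0$ and
$$\Delta(n+k,d,k)\le n^{Cn}\,\Delta(n+2k,m,k).\tag{8}$$

*Proof.* Put $c_j=a_j|z_j-1|^k$. For disjoint sets $S_1,S_2$ of atoms, with union $S$, put
$$W(S_1,S_2)=V(S)V(S_1)V(S_2)\prod_{z_j\in S}c_j .$$
Let $W_*$ be the maximum of $W$ over $|S_1|=|S_2|=m$. It is positive, since (7) forces at least $2M+1$ atoms.

*The square determinant.* By the Cauchy–Binet formula, $\Delta(n+2k,m,k)=|\mathcal D|$, where $\mathcal D$ is a homogeneous multi-affine polynomial of degree $2m$ in the $g_{lj}$. Its coefficients have moduli $W(S_1,S_2)$ with $|S_1|=|S_2|=m$.

For $g\sim N(0,1/2)$ and complex $\alpha,\alpha'$ we have $\mathbf E|\alpha g+\alpha'|^{-1/2}\le C|\alpha|^{-1/2}$. Apply this successively to the variables of the monomial with the largest coefficient. We obtain $\mathbf E|\mathcal D|^{-1/2}\le C^nW_*^{-1/2}$. Hence $|\mathcal D|\ge e^{-Cn}W_*$ with probability at least $1-e^{-10n}$.

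*The rectangular determinant.* Let $\operatorname{Vol}(S)$ be the volume spanned by the vectors $(1,\zeta,\dots,\zeta^{d-1})$, $\zeta\in S$. Expand the exterior product of the rows in the same way. There are at most $3^{4M+1}$ terms, so
$$\mathbf E\,\Delta(n+k,d,k)\le C^n\max_{|S|=n+k}V(S)\operatorname{Vol}(S_1)\operatorname{Vol}(S_2)\prod_{z_j\in S}c_j .$$
By Markov's inequality, it remains to bound each positive term in this maximum by $n^{Cn}W_*$.

The vectors attached to the $d$-th roots of unity, divided by $\sqrt d$, form an orthonormal basis. Hence
$$\operatorname{Vol}(S_l)^2=d^{-(d-|S_l|)}\sum_RV(S_l\cup R)^2\le\max_RV(S_l\cup R)^2,$$
where $R$ runs over sets of $d-|S_l|$ such roots. Adjoin the two maximizing sets to $S$. This adds $3k$ points, counted with multiplicity. Split the resulting family optimally into halves $A_1,A_2$. Then
$$\operatorname{Vol}(S_1)\operatorname{Vol}(S_2)\le V(A_1)V(A_2).$$

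Let $S_l'$ be the part of $S$ lying in $A_l$, and put $\mathfrak m=\max_{\mathbb T'}|Q_S|$. On $\mathbb T'$ each linear factor has modulus between $1/n$ and $3$. By Lemma 1(b), $|Q_{S_1'}|$ and $|Q_{S_2'}|$ therefore agree on $\mathbb T'$ up to a factor $n^{Ck}$. Consequently
$$\max_{\mathbb T}|Q_{S_l'}|\le n^{Ck}\mathfrak m^{1/2},\qquad\max_{\mathbb T'}|Q_SQ_{S_1'}|\ge n^{-Ck}\mathfrak m^{3/2}.$$
Remove the $3k$ adjoined points, using the first inequality. The term under consideration is then at most
$$n^{Ck^2}\,\mathfrak m^{3k/2}\,W(S_1',S_2').\tag{9}$$

Now add $k$ atoms to $S_1'$, one at a time. Adding $z_j$ multiplies $W$ by $c_j|P(z_j)|$, where $P$ is $Q_SQ_{S_1'}$ times the squares of the linear factors already added. By (7),
$$\sum_jc_j^2|P(z_j)|^2\ge\|w^kP\|^2\ge n^{-C}\max_{\mathbb T'}|w^kP|^2\ge n^{-Ck}\mathfrak m^3 .$$
So at each step some new atom contributes a factor of at least $n^{-Ck}\mathfrak m^{3/2}$.

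After $k$ steps the two sets have total size $2m$, and their sizes differ by $O(k)$. Lemma 1(a) equalizes them at the cost of a factor $n^{Ck}$. Thus (9) is at most $n^{Ck^2}W_*\le n^{Cn}W_*$. ∎

For a scalar polynomial $P$ put
$$|P|_Y=\sup\{|Y(P\varphi)|:\ \varphi\in\mathcal P^2_{n/2+4k},\ \|\varphi\|\le1\},$$
and define $|P|_Z$ in the same way. The quantity
$$\eta=\min\{|w^kP|_Y:\ P\in\mathcal P_n,\ P(1)=1\}$$
is observed and does not depend on $\theta$.

The next statement turns a scalar filter of length $n$ into a vector filter of about half that length. It is a quantitative counterpart of Mahler's duality between the two types of Hermite–Padé approximation.

**Proposition 7.** On the event of Proposition 6, $\eta>0$ and there is $\varphi\in\mathcal P_d^2$ with
$$\varphi(1)=(1,0),\qquad Y(w^{2k}p\varphi)=0\quad\text{for all }p\in\mathcal P_n,\tag{10}$$
such that $\|\varphi\|\le n^{Ck}\eta$.

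*Proof.* Let $P$ attain $\eta$. Since $P(1)=1$, the polynomials $w^iP$ $(i<k)$ and $w^kz^i$ $(i<n+k)$ form a basis of $\mathcal P_{n+2k}$ with determinant of modulus $1$. The row corresponding to $w^iP$ has norm at most $2^i\eta$. Hadamard's inequality gives
$$\Delta(n+2k,m,k)\le2^{k^2}\eta^k\,\Delta(n+k,m,2k).$$
In particular $\eta>0$.

Put $\Delta_i=\Delta(n+k,d-i,k+i)$ for $0\le i\le k$. The form defining $\Delta_{i+1}$ is the restriction of the form defining $\Delta_i$ to multiples of $w$. Since $\Delta_k>0$, all the $\Delta_i$ are positive. By (8) and $k^2\ge n$, we have $\Delta_0/\Delta_k\le(n^{Ck}\eta)^k$. Hence for some $i<k$,
$$\Delta_i/\Delta_{i+1}\le n^{Ck}\eta .$$

Let $H$ be the matrix defining $\Delta_i$. In each component of $\mathcal P_{d-i}^2$ pass to the basis $1,w,wz,wz^2,\dots$. The transition matrix $B$ has $|\det B|=1$ and $\|B^{-1}\|\le n^C$. Since $H$ has at most $3k$ more columns than rows, this change multiplies the volume of the rows by at most $\|B^{-1}\|^{3k}$.

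The new matrix contains the matrix $H_0$ defining $\Delta_{i+1}$, and a column $h_1$ corresponding to the constant $(1,0)$. Let $\xi$ be the solution of least norm of $H_0\xi=-h_1$. Then
$$1+\|\xi\|^2=\frac{\det(H_0H_0^*+h_1h_1^*)}{\det(H_0H_0^*)}\le n^{Ck}\frac{\Delta_i^2}{\Delta_{i+1}^2}.$$
Take $\varphi=(1,0)+w\xi$. It satisfies the norm bound, and $Y(w^{k+i}p\varphi)=0$ for $p\in\mathcal P_{n+k}$. This implies (10). ∎

## 6. Suboptimal estimator

We first finish the discrete problem. The variance of the best linear unbiased estimator from $n$ consecutive observations is
$$v_n=\min\Big\{\int|q|^2d\mu:\ q\in\mathcal P_n,\ q(1)=1\Big\}.$$
Let $q$ attain it. With $b=1$ we have $1/n\le\|q\|^2\le v_n\le K$. Let $q_k\in\mathcal P_{2k}$ be the Taylor polynomial of $q$ at $1$.

Fix an odd integer $L\ge3$, and consider the $L$ scales $k=L^i\lceil\sqrt n\rceil$, $0\le i<L$.

**Lemma 2.** For more than half of the scales there is $P_k\in\mathcal P_n$ with $P_k(1)=1$ and
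$$\|q_k\|^2\int|w^kP_k|^2d\mu\le n^{Ck}e^{48n/L}v_n .$$

*Proof.* Write $q=\prod_j(1-w/w_j)$ and $t_j=\log_+(1/|w_j|)$. Order these numbers so that $t_1\ge t_2\ge\cdots$, and pad the sequence with zeros. Jensen's formula on $|w|=1$ gives $\sum t_j\le\log(2^n\|q\|)\le2n$. Expanding the product gives
$$\|q_k\|\le n^{Ck}\exp\sum_{j\le2k}t_j .$$

Let $k'$ be the number of $j$ with $t_j\ge10n/k$, so that $k'\le k$. Put
$$P_k=\prod_{j>k'}(1-w/w_j),\qquad \tau=\sum_{j\le k'}t_j .$$
On the part of $\mathbb T$ where $|w|\ge2e^{-10n/k}$, each removed factor has modulus at least $|w|e^{t_j}/2$. There $|w^kP_k|\le2^ke^{-\tau}|q|$. On the rest of $\mathbb T$ we use $|P_k|\le3^ne^{2n}\le e^{4n}$, which gives $|w^kP_k|\le2^ke^{-6n}$. Since $\mu(\mathbb T)\le e^n$, $\tau\le2n$ and $v_n\ge1/n$, it follows that
$$\int|w^kP_k|^2d\mu\le2\cdot4^ke^{-2\tau}v_n .$$

It remains to bound
$$\sum_{k'<j\le2k}t_j\le\frac{20n}L+\sum_{2k/L<j\le2k}t_j .$$
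The ranges of the last sum are disjoint for different scales. So that sum is at most $4n/L$ for more than half of them. ∎

**Proposition 8.** Let $\delta>0$, and let $n\ge n_0(\varepsilon,\delta)$ be even. There is an estimator $\hat\theta$, using $K$ but neither $\mu$ nor $b$, such that under (7)
$$\mathbf E|\hat\theta-\theta|^2\le e^{\delta n}\sqrt K\,v_n .$$

*Proof.* We estimate $\theta_1$; the same procedure applied to $-iy$ estimates $\theta_2$.

At each scale $k$, let $\varphi\in\mathcal P_d^2$ be the solution of (10) of least norm. For $h\in\mathcal P_{2k}$ put
$$\rho(h)=\sup\{|Y(whp\varphi)|:\ p\in\mathcal P_{2k},\ \|p\|\le1\}.$$
Choose $h$ attaining
$$\Gamma=\min_{h(1)=1}\Big(\|\varphi\|^2\|h\|^2+\rho(h)^2/\eta^2\Big).$$
If $\Gamma\le\sqrt K$, the estimate at scale $k$ is $\operatorname{Re}Y(h\varphi)$. Otherwise, and also when $\eta=0$ or (10) has no solution, it is $\operatorname{Re}y_0$. Let $\hat\theta_1$ be the median of the $L$ estimates.

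*One scale.* Assume the event of Proposition 6, and put $\Xi=|q|_Z+\eta\|q_k\|$. The difference $q-q_k$ is divisible by $w^{2k}$. So (10) gives $Z(q_kp\varphi)=Z(qp\varphi)$ for $p\in\mathcal P_{2k+1}$. In particular $\rho(q_k)\le n^C\|\varphi\|\,|q|_Z$. Using $q_k$ as a competitor for $h$, and then Proposition 7, we get
$$\Gamma\le n^C(\|\varphi\|/\eta)^2\,\Xi^2\le n^{Ck}\,\Xi^2.\tag{11}$$

Write $1-q_k=wp$, so that $\|p\|\le n^C\|q_k\|$. Then
$$Y(h\varphi)-\theta_1=Z(h\varphi)=Z(qh\varphi)+Y(whp\varphi).$$
Therefore
$$|Y(h\varphi)-\theta_1|\le n^C\big(|q|_Z\|h\|\|\varphi\|+\rho(h)\|q_k\|\big)\le n^C\sqrt\Gamma\,\Xi.\tag{12}$$

*The median.* By Proposition 6 and Gaussian tail bounds, the following hold together with probability at least $1-e^{-9n}$:

- the event of Proposition 6 at all $L$ scales;
- $|X_0|^2\le n^2K$;
- $|q|_Z^2\le n^4v_n$ and $|w^kP_k|_Z^2\le n^4\int|w^kP_k|^2d\mu$ at each scale given by Lemma 2.

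At each scale given by Lemma 2 we then have $\Xi^2\le e^{49n/L}v_n$, because $\eta\le|w^kP_k|_Z$ and $n^{Ck}=e^{o(n)}$. There are two cases.

If $\Gamma\le\sqrt K$, then (12) bounds the squared error by $e^{50n/L}\sqrt K\,v_n$.

If $\Gamma>\sqrt K$, then (11) gives $\sqrt K\le e^{50n/L}v_n$. Hence $|X_0|^2\le n^2K\le e^{51n/L}\sqrt K\,v_n$.

These scales are a majority, so the squared error of the median is at most $e^{51n/L}\sqrt K\,v_n$.

*The exceptional event.* The estimate $\operatorname{Re}Y(h\varphi)$ is used only if $\|h\|\|\varphi\|\le K^{1/4}$. So every estimate is always within $n^CK^{1/4}(\sum_t|X_t|^2)^{1/2}$ of $\theta_1$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $n^CK^{3/2}e^{-9n/2}\le v_n$ to the risk.

It remains to take $L\ge52/\delta$. ∎

We now return to the original problem.

**Theorem.** Let $\Lambda$ be nonempty and separated, let $\beta,C_0>0$, and let the noise be circular complex Gaussian. Fix $c>0$.

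1. If $c<3/2$, then $\Pi_c(K)\asymp K$ for all large $K$.
2. If $c>3/2$, then for every $\delta>0$ and all large $K$,
$$\sqrt K\lesssim\Pi_c(K)\le K^{1/2+\delta}.$$

The implied constants depend only on $c$ and $\mathscr L_*$.

*Proof.* Propositions 2, 4 and 5 give everything except the last upper bound.

Choose $\varepsilon\in(0,1/2)$ with $(3/2+\varepsilon)(1+\varepsilon)+2\varepsilon<c$. Put
$$p=\lceil10\log K\rceil,\qquad B=32p/\varepsilon,$$
$$\chi(x)=\Big(\frac{\sin(\varepsilon x/2p)}{\varepsilon x/2p}\Big)^{2p},\qquad H(x)=\frac{\int_{-B}^B\chi(x-y)\,dy}{\int\chi}.$$
Both functions have exponential type at most $\varepsilon$ and take values in $[0,1]$ on $\mathbb R$. We have $\chi(x)\le(B/(16|x|))^{2p}$. For large $K$ it follows that $H\ge1/3$ on $[-B,B]$, and that
$$\chi(x)\le K^{-20}|x|^{-6}\quad(|x|\ge B/4),\qquad H(x)\le K^{-15}|x|^{-4}\quad(|x|\ge5B/4).\tag{13}$$
Let $n$ be the least even integer exceeding $2(1+\varepsilon)B/\pi+1$. Thus $n\asymp\log K$ and $n\ge200\log K$. Define $M$ as in Section 5.

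*The sequence.* Fix $u\in\Lambda$, and put $g=f_{u,T}$, $G(x)=G_u(u+x/T)$ and $I=[-2B,2B]$. By Bernstein's inequality, $|G|\ge1/2$ on $I$ for large $T$, uniformly in $u$. For large $K$ and $T$, the functions
$$F_t(x)=G(x)H(x)e^{i\pi tx/B}/H(0),\qquad|t|\le M,$$
belong to $\mathscr D_c$. So we observe
$$y_t=\mathbf y[F_t(T(\cdot-u))]=a(u)+X_t .$$
The sequence $X_t$ is stationary. Its spectral measure $\mu$ is the image of $|GH/H(0)|^2g\,dx$ under $z=e^{i\pi x/B}$. By homogeneity we may assume $g(I)=1$.

*Condition (7).* By (1) and (13),
$$\int_{|x|>5B/4}H^2g\lesssim K^{-29},\qquad\text{so that}\qquad\mu(\mathbb T)\lesssim1 .$$
Each coefficient of $P\in\mathcal P_{2M+1}$ is bounded by the mean of $|P(e^{i\pi x/B})|$ over $[-B,B]$. Therefore
$$\|P\|^2\le\frac{2M+1}{(2B)^2}\,g^{-1}(I)\int_{-B}^B|P(e^{i\pi x/B})|^2g\lesssim nK\int|P|^2d\mu .$$
Thus (7) holds with $CnK\le e^n$ in place of $K$.

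*Comparison of the oracles.* Take $F\in\mathscr D_1$ with $F(0)=1$ and $\int|F|^2g\le2v_u$. A fixed test function and (1) give $v_u\lesssim K$. Next, (2) and (1) applied to $1/g$ give
$$|F(x)|^2\lesssim v_uK^2(B+|x|)^2 .$$
For large $K$ we conclude that $v_u\ge K^{-3}$ and $|F(x)|\le K^2(1+|x|)$.

By Poisson summation,
$$q_0(x)=\sum_{j\in\mathbb Z}(F\chi)(x+2Bj)$$
is a linear combination of the powers $z^t$ with $|t|\le(1+\varepsilon)B/\pi$. By (13), $q_0=F\chi+O(K^{-18})$ on $|x|\le5B/4$. In particular $q_0(0)=1+O(K^{-18})$ and $\sup|q_0|\le K^3$. Hence
$$\int|q_0|^2d\mu\lesssim v_u+K^{-36}+K^{6}K^{-29}\lesssim v_u .$$
Multiplying $q_0$ by a power of $z$ and dividing by $q_0(0)$, we obtain $v_n\lesssim v_u$.

For any $\delta'>0$ and large $K$, Proposition 8 now gives statistics $\tilde a(u)$, not depending on $f$, with
$$\mathbf E|\tilde a(u)-a(u)|^2\lesssim e^{\delta'n}\sqrt{nK}\,v_u .$$
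This holds for all large $T$, uniformly in $u$, $a$ and $f\in\mathscr K(K)$. Since $n\asymp\log K$ and $\delta'$ is arbitrary, Proposition 1 completes the proof. ∎
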